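\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{An Elementary Proof of Spectral Recovery in the Labeled SBM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaudio and Liu (2024) proved that a spectral algorithm recovers the communities of the Labeled Stochastic Block Model exactly, down to the information-theoretic threshold, when certain parameter matrices have simple, nonzero eigenvalues. Their proof invokes the entrywise eigenvector theorem of Abbe, Fan, Wang, and Zhong and the achievability theorem of Yun and Proutiere. We give a short proof of the same theorem, for the same algorithm, that uses neither. We control the eigenvectors by summing a geometric series and counting the neighbors of each vertex in one small set. We justify the algorithm's choice of eigenvector signs by Markov's inequality and a symmetry argument. Only basic linear algebra and scalar tail bounds are needed.
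\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Community detection asks for a hidden partition of the vertices of a network. Its standard test case is the Stochastic Block Model (SBM) \cite{Holland1983}, where the chance of an edge depends on the communities of its endpoints. In the Labeled SBM (LSBM) of Heimlicher, Lelarge, and Massouli\'e \cite{Heimlicher2012}, each edge also carries one of $L$ labels. Yun and Proutiere \cite{Yun2016} located the threshold for exact recovery in this model. Gaudio and Liu \cite{Gaudio2024}, extending the case $L=2$ due to Dhara, Gaudio, Mossel, and Sandon \cite{Dhara2023}, showed that the threshold is attained by taking linear combinations of eigenvectors of $L$ adjacency matrices. Their algorithm forms one candidate assignment for each choice of eigenvector signs, and keeps the candidate of largest posterior probability.

Two things must be proved: that the truth is a candidate, and that no wrong candidate beats it. In \cite{Gaudio2024} the first rests on the entrywise eigenvector theorem of Abbe, Fan, Wang, and Zhong \cite{Abbe2020}. The second rests on the success of the maximum a posteriori (MAP) estimator, which is deduced from the analysis of a different algorithm in \cite{Yun2016}. In this paper, we replace both results by short direct arguments.

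For the first step, we attach to each vertex $v$ a set $S_v$ of $o(n)$ exceptional vertices, defined without looking at the edges at $v$. A geometric series shows that the leading eigenvectors are nearly constant on communities outside $S_v\cup\{v\}$. A binomial tail bound shows that $v$ has only $o(\log n)$ neighbors in $S_v$. The eigenvector equation at $v$ then gives the required approximation. For the second step, we estimate no likelihoods. Because the list of candidates has bounded length, the winner inherits the high-probability properties of the truth, and these properties determine the partition.

\paragraph*{Related Work}
The proof in \cite{Abbe2020} compares an eigenvector with the eigenvectors of $n$ leave-one-out matrices through the Davis--Kahan theorem. It bounds those auxiliary eigenvectors in both $\ell_2$ and $\ell_\infty$, and then applies a concentration inequality for weighted Bernoulli sums. See \cite{Chen2021} for an exposition of the method and \cite{Bhardwaj2024,Lei2019} for refinements. We keep two of its ideas: removing a vertex to gain independence, and bounding $\|u\|_\infty$ in terms of itself. We need neither the auxiliary eigenvectors nor the weighted inequality.

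Neumann series for eigenvectors appear in \cite{Erdos2013} and in the work of Eldridge, Belkin, and Wang \cite{Eldridge2018}. The latter bounds the series at every coordinate, and its block model result requires degrees at least $(\log n)^{2+c}$. Allowing an exceptional set lets us work at degree $\log n$. Large spectral coordinates are also treated separately in the truncation arguments of Zhang \cite{Zhang2024} and Zhou \cite{Zhou2026}, who obtain sharp error rates for other spectral algorithms.

Direct analyses of the MAP estimator take a union bound over all assignments; see \cite{Dreveton2023}. Our substitute is an instance of the Nishimori principle that the truth behaves like a sample from the posterior \cite{Zdeborova2016}. The comparison with a genie estimator, and the Chernoff bound in which the threshold appears, are taken from \cite{Dhara2023,Gaudio2024}; we include the calculation. Like the earlier proof, ours uses a standard bound on the spectral norm of the noise \cite{Feige2005,Lei2015}. A weak form suffices, and the Appendix proves it by the method of Bilu and Linial \cite{Bilu2006}.

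\medskip
\noindent\textbf{Notation}
We put $\rho=\log n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A \emph{sign matrix} is a $k\times k$ diagonal matrix with diagonal entries $\pm1$. An \emph{assignment} is a map $\sigma:[n]\to[k]$, and $Z_\sigma$ is the $n\times k$ matrix with entries $\mathbf 1\{\sigma(v)=i\}$. We always take $n$ sufficiently large. Bounds written with $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ may depend on the model parameters, but not on the graph, the assignment or the vertex.

\medskip
\noindent\textbf{Organization}
Section \ref{sec:model} recalls the model and its threshold, and Section \ref{sec:algorithm} states the algorithm and the theorem. The proof is in Section \ref{sec:proof}.

\section{Model and Information-Theoretic Threshold}\label{sec:model}

\subsection{Model Definition}
Fix integers $k\ge2$ and $L$, a number $t>0$, and a probability vector $\pi\in(0,1)^k$. Fix symmetric $k\times k$ matrices $Q^{(\ell)}=(q^{(\ell)}_{ij})$, $\ell\in[L]$, with $\sum_\ell q_{ij}^{(\ell)}=1$ for all $i,j$. Their entries are positive, as is implicit in \cite{Gaudio2024}, where the algorithm takes their logarithms.

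\begin{definition}
To sample $G\sim\mathrm{LSBM}(\pi,q,t,n)$, first draw $\sigma^\star(v)$ from $\pi$, independently for $v\in[n]$. Given $\sigma^\star$, label the pairs of distinct vertices independently. The pair $\{v,w\}$ receives $\ell\in[L]$ with probability $\frac{t\rho}{n}q^{(\ell)}_{\sigma^\star(v)\sigma^\star(w)}$, and receives $0$ otherwise.
\end{definition}

Two vertices are \emph{neighbors} if their label is nonzero. This has probability $t\rho/n$, whatever their communities.

\subsection{Information-Theoretic Threshold}
Exact recovery means finding $\sigma^\star$, up to a permutation of $[k]$, with probability $1-o(1)$. The Chernoff--Hellinger divergence \cite{Abbe2015} between communities $i$ and $j$, and the resulting threshold, are
\begin{equation}\label{eq:threshold}
\Delta_{ij}=1-\min_{\alpha\in[0,1]}\sum_{m=1}^k\pi_m\sum_{\ell=1}^L\big(q_{im}^{(\ell)}\big)^{1-\alpha}\big(q_{jm}^{(\ell)}\big)^{\alpha},
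\qquad t_c=\Big(\min_{i\ne j}\Delta_{ij}\Big)^{-1}\ge1.
\end{equation}
Exact recovery is impossible for $t<t_c$ and possible for $t>t_c$; see \cite[Theorem 3]{Yun2016} and the appendix of \cite{Gaudio2024}. Our proof uses neither statement.

\section{Spectral Algorithm}\label{sec:algorithm}

Let $A^{(\ell)}$ be the adjacency matrix of the pairs with label $\ell$, and let $z_i^{(\ell)}=(\log q_{im}^{(\ell)})_{m\in[k]}\in\R^k$. Given an assignment $\sigma$, define the \emph{scores}
\begin{equation}\label{eq:score}
h_i(v)=\sum_{\ell=1}^L\big(A^{(\ell)}Z_\sigma z_i^{(\ell)}\big)_v .
\end{equation}
Up to a term not depending on $i$, this is the log-likelihood of placing $v$ in community $i$ when a genie reveals that the other vertices follow $\sigma$. The algorithm of \cite{Gaudio2024} aims to reproduce the scores of $\sigma^\star$ from eigenvectors.

By the \emph{top $k$ eigenpairs} of a symmetric matrix we mean the $k$ eigenvalues of largest absolute value, listed in decreasing order as real numbers, together with orthonormal eigenvectors. The signs of the eigenvectors are arbitrary, and so is the breaking of ties below.

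\begin{algo}[Spectral Algorithm \cite{Gaudio2024}]\label{alg:spectral}
The input is $(\pi,q,G)$.
\begin{enumerate}
\item For each $\ell$, compute the top $k$ eigenpairs $(\lambda_j^{(\ell)},u_j^{(\ell)})$ of $A^{(\ell)}$, and set $U^{(\ell)}=[u_1^{(\ell)}\cdots u_k^{(\ell)}]$.
\item Obtain weight vectors $c_i^{(\ell)}\in\R^k$, for $i\in[k]$ and $\ell\in[L]$, from Algorithm \ref{alg:weights}.
\item For each tuple $(D^{(1)},\dots,D^{(L)})$ of sign matrices, form the \emph{candidate}
\begin{equation}\label{eq:candidate}
v\longmapsto\argmax_{i\in[k]}\sum_{\ell=1}^L\big(U^{(\ell)}D^{(\ell)}c_i^{(\ell)}\big)_v .
\end{equation}
\item Output a candidate $\hat\sigma$ of largest posterior probability given $G$.
\end{enumerate}
\end{algo}

\begin{algo}[Find Weights \cite{Gaudio2024}]\label{alg:weights}
The input is $(\pi,q)$.
\begin{enumerate}
\item Split $[n]$ into consecutive intervals of lengths $n\pi_i+O(1)$, and let $Z_0$ be the matrix of this assignment.
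\item For each $\ell$, compute the top $k$ eigenpairs $(\gamma_j^{(\ell)},g_j^{(\ell)})$ of $B^{(\ell)}=\frac{t\rho}{n}Z_0Q^{(\ell)}Z_0^T$.
\item Output the vectors $c_i^{(\ell)}=(c_{ij}^{(\ell)})_{j\in[k]}$ that solve
\begin{equation}\label{eq:weights}
\sqrt n\,\rho\sum_{j=1}^k c_{ij}^{(\ell)}\frac{g_j^{(\ell)}}{\gamma_j^{(\ell)}}=Z_0z_i^{(\ell)}.
\end{equation}
\end{enumerate}
\end{algo}

The value of $t$ only scales all weights by a common positive factor, so the candidates do not depend on it. We prove the main theorem of \cite{Gaudio2024}.

\begin{theorem}\label{theorem:spectral}
Let $t>t_c$, and assume that for every $\ell\in[L]$ the $k$ eigenvalues of $Q^{(\ell)}\diag(\pi)$ are distinct and nonzero. If $G\sim\mathrm{LSBM}(\pi,q,t,n)$, then with probability $1-o(1)$ the output of Algorithm \ref{alg:spectral} equals $\sigma^\star$ up to a permutation of $[k]$.
\end{theorem}

\section{Proof of Exact Recovery}\label{sec:proof}

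We list four properties that $\sigma^\star$ has with high probability (Lemma \ref{lemma:typical}). We then show, deterministically, that every assignment with these properties is a candidate (Lemmas \ref{lemma:entrywise} and \ref{lemma:candidate}), and that all such assignments give the same partition (Lemma \ref{lemma:unique}). We drop the superscript $(\ell)$ in statements that apply to each label separately. Put
\[
\varepsilon=\rho^{-1/40},\qquad \eta=\frac1{\log(1/\varepsilon)},\qquad \delta=\frac12\Big(\frac t{t_c}-1\Big),
\]
so that $\varepsilon\le\eta=o(1)$ and $\delta>0$.

Given $G$ and an assignment $\sigma$, write
\[
Z=Z_\sigma,\qquad M=\frac{t\rho}{n}ZQZ^T,\qquad E=A-M.
\]
Let $E_v$ be $E$ with row $v$ and column $v$ set to zero. The \emph{exceptional set} of $v$ is
\[
S_v=\big\{w\in[n]:\ |(E_v^mZ)_{wi}|>(\varepsilon\rho)^m\text{ for some }m\ge1\text{ and }i\in[k]\big\}.
\]

\begin{definition}
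An assignment $\sigma$ is \emph{typical} for $G$ if the following hold for every label $\ell\in[L]$ and vertex $v$.
\begin{enumerate}
\item[(T1)] $\big||\sigma^{-1}(i)|-n\pi_i\big|\le n^{2/3}$ for all $i$.
\item[(T2)] $\|E\|\le\varepsilon^2\rho$.
\item[(T3)] The vertex $v$ has at most $9t\rho$ neighbors, and at most $\eta\rho$ of them lie in $S_v$.
\item[(T4)] $h_{\sigma(v)}(v)\ge h_j(v)+\delta\rho$ for all $j\ne\sigma(v)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lemma:typical}
With probability $1-o(1)$, the assignment $\sigma^\star$ is typical for $G$.
\end{lemma}

\begin{proof}
Chebyshev's inequality gives (T1). Condition on a value of $\sigma^\star$ that satisfies it. Property (T2) asks for $\|E\|\le\rho^{19/20}$. This is much weaker than the standard fact that $\|E\|=O(\sqrt\rho)$ with probability $1-o(1)$ \cite[Theorem 5.2]{Lei2015}, and it is proved directly in the Appendix.

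For (T3), recall that a binomial variable $X$ of mean at most $\nu$ satisfies $\PP(X\ge r)\le(e\nu/r)^r$. So $v$ has more than $9t\rho$ neighbors with probability at most $(e/9)^{9t\rho}\le n^{-9}$. Under (T2) we have $\|E_v\|\le\varepsilon^2\rho$, and since $\|Z\|_F^2=n$,
\[
|S_v|\le\sum_{m\ge1}\frac{\|E_v^mZ\|_F^2}{(\varepsilon\rho)^{2m}}\le n\sum_{m\ge1}\varepsilon^{2m}\le2\varepsilon^2n.
\]
The set $S_v$ depends only on pairs not containing $v$. Given $S_v$, the number of neighbors of $v$ in it is therefore binomial with mean at most $t\rho|S_v|/n$. Hence the probability that $|S_v|\le2\varepsilon^2n$ and this number exceeds $\eta\rho$ is at most
\[
(2et\varepsilon^2/\eta)^{\eta\rho}=n^{-2+o(1)}.
\]
A union bound over $v$ and $\ell$ gives (T3).

For (T4) we follow \cite{Gaudio2024}. Let $i=\sigma^\star(v)$ and $j\ne i$, and let $\alpha$ attain the minimum defining $\Delta_{ij}$. By independence, the inequality $1+x\le e^x$, and (T1),
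\[
\EE\, e^{-\alpha(h_i(v)-h_j(v))}=\prod_{w\ne v}\Big(1-\frac{t\rho}n+\frac{t\rho}n\sum_\ell\big(q^{(\ell)}_{i\sigma^\star(w)}\big)^{1-\alpha}\big(q^{(\ell)}_{j\sigma^\star(w)}\big)^{\alpha}\Big)\le n^{-t\Delta_{ij}+o(1)}.
\]
Since $t\Delta_{ij}\ge1+2\delta$ and $\alpha\in[0,1]$, Markov's inequality gives $\PP(h_i(v)-h_j(v)\le\delta\rho)\le n^{-1-\delta+o(1)}$. Now sum over $v$ and $j$.
\end{proof}

The next lemma takes the place of the entrywise theorem of \cite{Abbe2020}.

\begin{lemma}\label{lemma:entrywise}
Fix a constant $\kappa>0$. Let $\sigma$ be typical, and let $Au=\lambda u$ with $\|u\|_2=\sqrt n$ and $|\lambda|\ge\kappa\rho$. Then there is $a\in\R^k$ such that
\[
\|u-Za\|_2=o(\sqrt n)\qquad\text{and}\qquad\|u-AZa/\lambda\|_\infty=O(\eta).
\]
\end{lemma}

\begin{proof}
Let $x=Mu/\lambda$. Then $x=Za$ with $a=\frac{t\rho}{n\lambda}QZ^Tu$, and $a=O(1)$ because $\|u\|_1\le n$. The eigenvector equation reads $\lambda(u-x)=Eu$, so (T2) gives the first bound.

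Put $K=\|u\|_\infty\ge1$ and fix $v$. Let $y$ be $u-x$ and let $\xi$ be column $v$ of $E$, each with coordinate $v$ set to zero. Away from $v$, the eigenvector equation says that $\lambda y=E_v(x+y)+u_v\xi$. Since $\|E_v\|\le\varepsilon^2\rho<|\lambda|$, we can solve for $y$:
\[
y=\sum_{m\ge1}\lambda^{-m}E_v^mZa+u_v(\lambda I-E_v)^{-1}\xi .
\]
At a coordinate $w\notin S_v$, the series is at most $\|a\|_1\sum_{m\ge1}(\varepsilon/\kappa)^m=O(\varepsilon)$ in absolute value. The last term has Euclidean norm $O(\varepsilon^2K)$, as $\|\xi\|_2\le\|E\|$. Thus $|y_w|=O(\varepsilon K)$ for $w\notin S_v$, while $|y_w|\le K+\|a\|_\infty=O(K)$ for every $w$. Using $A_{vv}=0$ and (T3),
\[
\Big|u_v-\frac{(Ax)_v}\lambda\Big|=\frac{|(Ay)_v|}{|\lambda|}\le\frac{9t\rho\cdot O(\varepsilon K)+\eta\rho\cdot O(K)}{\kappa\rho}=O(\eta K).
\]
This holds for all $v$, and $\|Ax/\lambda\|_\infty=O(1)$ by (T3). Hence $K\le O(1)+O(\eta K)$, so $K=O(1)$ and the second bound follows.
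\end{proof}

We now use the hypothesis on the eigenvalues. Let $\Pi=\diag(\pi)$, and write $t\,\Pi^{1/2}Q\Pi^{1/2}=H\Lambda H^T$ with $H$ orthogonal and $\Lambda=\diag(\mu_1,\dots,\mu_k)$. This matrix is similar to $tQ\Pi$, so we may take $\mu_1>\dots>\mu_k$, all nonzero. The invertible matrix $F=\Pi^{-1/2}H$, with columns $f_1,\dots,f_k$, does not depend on $n$ and satisfies
\begin{equation}\label{eq:F}
F^T\Pi F=I,\qquad FF^T=\Pi^{-1},\qquad F\Lambda F^T=tQ.
\end{equation}

\begin{lemma}\label{lemma:candidate}
Equation \eqref{eq:weights} has a unique solution. Moreover, the signs of the vectors $g_j$ can be fixed, without changing the set of candidates, so that the following holds. Every typical $\sigma$ is the candidate \eqref{eq:candidate} of a tuple of sign matrices satisfying, for each label,
\begin{equation}\label{eq:signs}
\|\sqrt n\,UD-Z_\sigma F\|_F=o(\sqrt n).
\end{equation}
\end{lemma}

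\begin{proof}
Let $Y=ZF/\sqrt n$, with columns $y_j$. By \eqref{eq:F} and (T1), $M=\rho Y\Lambda Y^T$ and $Y^TY=I+o(1)$. So $Y$ is within $o(1)$ of a matrix with orthonormal columns. By (T2) and Weyl's inequality, $\lambda_j/\rho=\mu_j+o(1)$ for $j\in[k]$, and the remaining eigenvalues of $A/\rho$ are $o(1)$. Also $\|(A/\rho-\mu_jI)y_j\|_2=o(1)$, while every eigenvalue of $A/\rho$ other than $\lambda_j/\rho$ is at distance $\Omega(1)$ from $\mu_j$. Expanding $y_j$ in an eigenbasis of $A$ gives $\|s_ju_j-y_j\|_2=o(1)$ for some sign $s_j$. This is \eqref{eq:signs}, with $D=\diag(s_1,\dots,s_k)$.

The same argument applies to $B$ and $Z_0$, with no noise. It gives $\gamma_j/\rho=\mu_j+o(1)$ and, since $g_j$ lies in the range of $Z_0$, also $\sqrt n\,g_j=Z_0b_j$ with $b_j=\pm f_j+o(1)$. Negating $g_j$ negates $c_{ij}$ for all $i$, which only permutes the candidates, so we fix the sign to be $+$. Then \eqref{eq:weights} reads $(F\Lambda^{-1}+o(1))c_i=z_i$. Its unique solution is
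\[
c_i=\Lambda F^{-1}z_i+o(1).
\]

Apply Lemma \ref{lemma:entrywise} to $u=\sqrt n\,s_ju_j$. Its first bound, with \eqref{eq:signs} and (T1), shows that $a=f_j+o(1)$. The entries of $AZ$ are $O(\rho)$ by (T3), so its second bound gives
\[
\sqrt n\,\rho\,UD=AZF\Lambda^{-1}+o(\rho)\quad\text{entrywise}.
\]
Multiplying by $c_i$ and summing over the labels,
\[
\sqrt n\,\rho\sum_{\ell=1}^L\big(U^{(\ell)}D^{(\ell)}c_i^{(\ell)}\big)_v=h_i(v)+o(\rho).
\]
By (T4), the unique maximizer over $i$ is $\sigma(v)$.
\end{proof}

\begin{lemma}\label{lemma:unique}
If $\sigma$ and $\tau$ are both typical for $G$, then $\tau=\phi\circ\sigma$ for a permutation $\phi$ of $[k]$.
\end{lemma}

\begin{proof}
Let $\phi(i)$ be a most frequent value of $\tau$ on $\sigma^{-1}(i)$, and let $P$ be the $k\times k$ matrix with entries $\mathbf 1\{\phi(i)=j\}$. For each label, let $D$ and $D'$ be the sign matrices that Lemma \ref{lemma:candidate} provides for $\sigma$ and $\tau$. By \eqref{eq:signs},
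\[
\|Z_\sigma FD-Z_\tau FD'\|_F=o(\sqrt n).
\]
Each row of $FD-PFD'$ occurs $\Omega(n)$ times as a row of the matrix on the left, so $FD-PFD'=o(1)$. There are only finitely many possible triples $(P,D,D')$, so in fact $PF=FDD'$.

It follows that $P$ is invertible, so $\phi$ is a permutation. By \eqref{eq:F}, it also follows that $P\Pi^{-1}P^T=\Pi^{-1}$ and $PQP^T=Q$ for each label. Renaming the communities by $\phi$ thus preserves $\pi$ and $q$, and so $\phi\circ\sigma$ is typical. Now $Z_{\phi\circ\sigma}F=Z_\sigma PF=Z_\sigma FDD'$ is within $o(\sqrt n)$ of $\sqrt n\,UD'$. For a given assignment, at most one sign matrix satisfies \eqref{eq:signs}, because the columns of $U$ are unit vectors. Hence Lemma \ref{lemma:candidate} provides the same sign matrices for $\phi\circ\sigma$ as for $\tau$, and the two are the same candidate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:spectral}]
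Let $\mathcal T$ be the set of assignments that are typical for $G$, and let $N=2^{kL}$. By Lemma \ref{lemma:typical} and Markov's inequality, with probability $1-o(1)$ we have both $\sigma^\star\in\mathcal T$ and
\[
\PP(\sigma^\star\notin\mathcal T\mid G)<\frac1{N+1}.
\]
Suppose that these hold. By Lemma \ref{lemma:candidate}, the members of $\mathcal T$ are candidates, so there are at most $N$ of them. One of them therefore has posterior probability greater than $1/(N+1)$, and it beats every assignment outside $\mathcal T$. Thus $\hat\sigma\in\mathcal T$. By Lemma \ref{lemma:unique}, $\hat\sigma$ equals $\sigma^\star$ up to a permutation of $[k]$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the theorem of Gaudio and Liu without general entrywise perturbation theory and without a prior achievability result. The assumption $t>t_c$ is needed only for the margin (T4), and the eigenvalue hypothesis enters only after Lemma \ref{lemma:entrywise}. In particular, that lemma applies to every eigenvector whose eigenvalue has order $\log n$, whether or not the eigenvalue is simple. We have not addressed the two questions raised in \cite{Gaudio2024}: whether other encodings of the labels can relax the eigenvalue hypothesis, and whether $L$ matrices are necessary.

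\section*{Appendix}

For completeness, we prove (T2) for $\sigma^\star$ without appeal to random matrix theory. As in \cite{Bilu2006}, we first bound the noise on sign vectors, and then split a general vector according to the size of its entries.

Condition on $\sigma^\star$ and let $X=A-\EE[A\mid\sigma^\star]$. It differs from $E$ only on the diagonal, and $\|E-X\|\le t\rho/n$. So it suffices to show that $\|X\|\le25t\rho^{14/15}$ with probability $1-o(1)$. By the degree bound in Lemma \ref{lemma:typical}, whose proof did not use (T2), we may assume that $\sum_w|X_{vw}|\le10t\rho$ for all $v$.

We use Bennett's inequality in the following form. A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $V$, exceeds $r>0$ with probability at most $(1+br/V)^{-r/(2b)}$. Let $T\subseteq[n]$ have size $m\ge1$, and let $y,z$ have entries $\pm1$ on $T$ and $0$ elsewhere. For $y^TXz=\sum_{v<w}(y_vz_w+y_wz_v)X_{vw}$ we can take $b=2$ and $V=2m^2t\rho/n$. With $\beta=\rho^{-1/3}$, and using $1+\beta s\ge(1+s)^\beta$ for $s\ge0$, we get
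\[
\PP\big(y^TXz>\beta t\rho m\big)\le(1+\beta n/m)^{-\beta t\rho m/4}\le(1+n/m)^{-t\rho^{1/3}m/4}.
\]
There are at most $(4en/m)^m\le(1+n/m)^{5m}$ triples $(T,y,z)$ with $|T|=m$. The total failure probability is therefore at most $\sum_{m\ge1}2^{-(t\rho^{1/3}/4-5)m}=o(1)$. By bilinearity, with probability $1-o(1)$,
\begin{equation}\label{eq:flat}
|y^TXz|\le t\rho^{2/3}\,|T|\,\|y\|_\infty\|z\|_\infty\quad\text{for all $T$ and all $y,z\in\R^n$ supported on $T$.}
\end{equation}

Let $x$ be a unit vector and put $R=\rho^{1/15}$. For $i\ge0$ let $T_i=\{v:R^{-i-1}<|x_v|\le R^{-i}\}$, and split $x^TXx$ into the blocks $T_i\times T_j$. On blocks with $|i-j|\ge2$ we have $|x_vx_w|\le(x_v^2+x_w^2)/R$, so together they contribute at most $20t\rho/R$ in absolute value. If $|i-j|\le1$, the values $|x_v|$ on $T=T_i\cup T_j$ are within a factor $R^2$ of each other. By \eqref{eq:flat}, such a block contributes at most $t\rho^{2/3}R^4\sum_{v\in T}x_v^2$. Each vertex lies in $T$ for at most five such pairs $(i,j)$. Hence
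\[
|x^TXx|\le20t\rho/R+5t\rho^{2/3}R^4=25t\rho^{14/15},
\]
as required. \qed

\end{document}
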